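# Bridge Regression Under Its Own Prior: The Critical Exponent 2γ/(2−γ)

Claude

*Autonomous unpublished manuscript*

The bridge estimator with penalty $\sum|\beta_j|^\gamma$, for fixed $\gamma>1$, is studied in a linear model with Gaussian errors. The $p$ coefficients are drawn independently from the prior that makes the estimator the posterior mode, and the design is arbitrary. The largest expected value of $\sum|\hat\beta_j-\beta_j|^r$ over all designs is determined for every finite $r\ge1$, up to constants depending on $\gamma$ and $r$. For $1<\gamma<2$ it has order $p$ up to and including $r^*=2\gamma/(2-\gamma)$, and order $p^{r/r^*}$ beyond. For $\gamma\ge2$ it always has order $p$. In squared error for the coefficients, the bridge is shown to be within a factor of the posterior mean that depends only on $\gamma$, on every design. For the fitted values, the worst factor has order $p^{|\gamma-2|/\max(\gamma,2)}$.

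**Key Words:** Bayes risk; Collinearity; Exponential power prior; Poincaré inequality; Posterior mode; Shrinkage.

## 1. INTRODUCTION

Let $y=X\beta+\varepsilon$ be a linear model with an $n\times p$ design $X$ and Gaussian errors. The bridge estimator of Frank and Friedman (1993) minimizes $\mathrm{RSS}+\lambda\sum|\beta_j|^\gamma$. Fu (1998) developed algorithms for $\gamma\ge1$ and presented the method as a remedy for collinearity. He also read the penalty as a prior, and ran simulations in which the coefficients were drawn from that prior and the design was varied.

The penalty controls the sum of the $\gamma$th powers of the estimates. This leaves room for a few very large estimates, which is the usual symptom of collinearity. We therefore ask the following question. If the bridge prior is true, which powers of the estimation errors remain under control on every design?

Earlier risk calculations mostly restrict the design. Knight and Fu (2000) obtained limit distributions for fixed $p$. Weng, Maleki, and Zheng (2018) analyzed the limiting risk for large iid Gaussian designs. For random designs, Gribonval, Cevher, and Davies (2012) and Advani and Ganguli (2016) showed that a posterior mode can be suboptimal under its own prior. Polson, Scott, and Windle (2014) reported numerical gains of the posterior mean over the mode for concave bridge penalties.

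The closest results we know for arbitrary designs use a different loss. Burger and Lucka (2014) showed that the mode is a Bayes estimator for a Bregman loss, and Pereyra (2019) bounded its expected Bregman error by the dimension. Bounds of this kind control $\gamma$th powers. For $r>\gamma$, a comparison of norms then gives only order $p^{r/\gamma}$ for the sum of $r$th powers.

We find the exact order for every $\gamma>1$. When $\gamma<2$, control extends from the exponent $\gamma$ to $2\gamma/(2-\gamma)$ and no further. For $\gamma=3/2$, for instance, the average sixth power of the errors has bounded expectation over all designs and dimensions, and no higher power does. The critical exponent exceeds 2, and a refinement of the argument shows that the mode is within a constant factor of the posterior mean in squared error.

Section 2 states the results. Section 3 describes the auxiliary estimator used for the upper bounds, and Section 4 gives the designs that attain them. Section 5 discusses limitations. The remaining proofs are collected in the Appendix.

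## 2. THE RISK OF THE BRIDGE ESTIMATOR

Fix $\gamma>1$. Rescaling $y$, $X$, and $\beta$ removes the error variance and the tuning parameter, so we use the following model throughout. The errors are $\varepsilon\sim N(0,I_n)$. The $\beta_j$ are iid with density proportional to $\exp(-|b|^\gamma/\gamma)$ and are independent of $\varepsilon$. The bridge estimator $\hat\beta$ is the posterior mode, the unique minimizer of

$$G(b)=\frac12\|y-Xb\|^2+\frac1\gamma\sum|b_j|^\gamma .$$

Put $A=X^TX$ and $\psi(b)=|b|^{\gamma-1}\mathrm{sign}(b)$. Scalar functions act on vectors coordinatewise. Then

$$A\hat\beta+\psi(\hat\beta)=X^Ty. \tag{2.1}$$

Write $\|\cdot\|_r$ for the $\ell_r$ norm and $\|\cdot\|$ for the Euclidean norm. Define

$$R_r(X)=E\|\hat\beta-\beta\|_r^r,\qquad
r^*=\begin{cases}2\gamma/(2-\gamma)&\text{if }1<\gamma<2,\\ \infty&\text{if }\gamma\ge2.\end{cases}$$

Expectations are over both $\beta$ and $\varepsilon$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\gamma$ and the other exponents involved. They never depend on $n$, $p$, or $X$. Suprema are over all $n$ and all $n\times p$ matrices.

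**Theorem 1.** *Let $\gamma>1$ and $1\le r<\infty$.*

1. *If $r\le r^*$, then $\sup_XR_r(X)\asymp p$.*
2. *If $\gamma<2$, then $\sup_XR_r(X)\asymp p^{r/r^*}$ for $r>r^*$, and*
$$\sup_XE\max_j|\hat\beta_j-\beta_j|\asymp p^{1/\gamma-1/2}.$$

*The same orders hold if the columns of $X$ are required to have unit length.*

The estimator $0$ has risk of order $p$ for every $r$. Thus, beyond $r^*$, the bridge can be worse by a power of $p$ than ignoring the data.

**Remark 1.** The upper bounds in Theorem 1 use only that $(\beta,\varepsilon)$ has a density that is symmetric about the origin and satisfies the Poincaré inequality (A.1). They hold for any such law, with constants depending also on its Poincaré constant. In particular, they hold uniformly over fixed values of $\lambda$ larger than the one matching the prior, since raising $\lambda$ amounts to scaling down $X$ and $\varepsilon$.

For an informative design, a bound of order $p$ is weak. We next compare the bridge with the posterior mean $\bar\beta=E(\beta\mid y)$ on each design. Its risks satisfy

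$$\begin{aligned}
B(X)&=E\|\bar\beta-\beta\|^2\asymp k, & k&=\mathrm{tr}\,(A+I)^{-1},\\
B_{\rm fit}(X)&=E\|X(\bar\beta-\beta)\|^2\asymp d, & d&=\mathrm{tr}\,A(A+I)^{-1}.
\end{aligned}\tag{2.2}$$

These relations are standard consequences of the van Trees inequality (Gill and Levit 1995), and ridge regression attains both orders. The short argument is included in Lemma 3.

**Theorem 2.** *Let $\gamma>1$. For every design $X$,*

1. *$B(X)\le R_2(X)\le C\,B(X)$; and*
2. *if $\gamma<2$ and $2\le r<r^*$, then $R_r(X)\le C\,B(X)$.*

The loss $\|X(\hat\beta-\beta)\|^2$, which is the MSE in the simulations of Fu (1998), behaves differently.

**Theorem 3.** *Let $\gamma>1$. Then*

$$\sup_{X\ne0}\frac{E\|X(\hat\beta-\beta)\|^2}{B_{\rm fit}(X)}\asymp
\begin{cases}p^{1-\gamma/2}&\text{if }\gamma\le2,\\ p^{1-2/\gamma}&\text{if }\gamma\ge2.\end{cases}$$

## 3. THE CAPPED BRIDGE ESTIMATOR

Fu (1998, sec. 5) wrote (2.1) as a ridge equation with weights $|\hat\beta_j|^{\gamma-2}$. We cap these weights. For $1\le\Lambda\le\infty$, let

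$$w_\Lambda(b)=\min(|b|^{\gamma-2},\Lambda),\qquad \psi_\Lambda(b)=b\,w_\Lambda(b),\qquad \Psi_\Lambda(b)=b\,w_\Lambda(b)^{1/2},$$

with $\psi_\Lambda(0)=\Psi_\Lambda(0)=0$. The capped estimator $\hat\beta^\Lambda$ solves

$$A\hat\beta^\Lambda+\psi_\Lambda(\hat\beta^\Lambda)=X^Ty. \tag{3.1}$$

It is the unique minimizer of $\frac12\|y-Xb\|^2+\sum\int_0^{b_j}\psi_\Lambda$, and $\hat\beta^\infty=\hat\beta$.

Capping makes the estimator stable. On every design, $\Psi_\Lambda(\hat\beta^\Lambda)$ is a $C\sqrt\Lambda$-Lipschitz function of $(\beta,\varepsilon)$. Its coordinates are odd functions, so they are rarely much larger than $\sqrt\Lambda$. The cost of capping can be charged to those coordinates of $\hat\beta$ whose weights exceed $\Lambda$. Combining these facts over all $\Lambda$, we prove in the Appendix that, for finite $r$ with $2\gamma<r\le r^*$,

$$E\sum|\hat\beta_j|^r\le Cp+C\,E\sum|\hat\beta_j|^{\,2+r-2r/\gamma}. \tag{3.2}$$

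The exponent on the right is smaller than $r$. For $\gamma<2$ it reaches zero exactly at $r=r^*$.

Truncated weights and the transformation $b\mapsto b|b|^{\gamma/2-1}$ are familiar in the analysis of the $p$-Laplace equation (see Diening, Fornasier, Tomasi, and Wank 2020). Obtaining higher integrability from Lipschitz approximations is an idea from elliptic regularity theory, as in Caffarelli and Peral (1998).

## 4. BRIDGE REGRESSIONS OF TWO SPECIAL DESIGNS

This section proves the lower bounds in Theorems 1 and 3. The design $X=I$ gives $R_r\ge cp$, and the ratio in Theorem 3 is at least 1. It therefore suffices to treat $\gamma\ne2$ and large $p$.

**A Large Spurious Coefficient**

Let $\gamma<2$, $m=\lfloor(p-1)/2\rfloor$, $\delta=m^{1/\gamma-1}$, and $\bar\delta=(1-\delta^2)^{1/2}$. Take the first column to be $(1,0)^T$, followed by $m$ copies each of $(\delta,\bar\delta)^T$ and $(\delta,-\bar\delta)^T$. If $p$ is even, add a unit column supported on a third row. It does not affect the other estimates.

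Identical columns receive identical estimates, say $b_+$ and $b_-$. With $e=y-X\hat\beta$, equation (2.1) reads $\psi(\hat\beta_1)=e_1$ and $\psi(b_\pm)=\delta e_1\pm\bar\delta e_2$. Also,

$$y_1=\psi(\hat\beta_1)+\hat\beta_1+\delta m(b_++b_-),\qquad y_2=e_2+\bar\delta m(b_+-b_-).$$

Since $e_2$ has the sign of $b_+-b_-$, we have $m|b_+-b_-|\le|y_2|/\bar\delta$. If $b_+$ and $b_-$ have the same sign, the identity $\psi(b_+)+\psi(b_-)=2\delta\psi(\hat\beta_1)$ gives $\min|b_\pm|\le\delta^{1/(\gamma-1)}|\hat\beta_1|$. Whatever their signs, therefore,

$$|b_++b_-|\le|b_+-b_-|+2\delta^{1/(\gamma-1)}|\hat\beta_1|.$$

Using $m\delta^{\gamma/(\gamma-1)}=1$ and $|\psi(b)|\le1+|b|$, we obtain

$$1+4|\hat\beta_1|\ge|y_1|-(\delta/\bar\delta)|y_2|.$$

Now $\delta\sqrt m=m^{1/\gamma-1/2}\to\infty$, so $(y_1/\delta,\,y_2/\bar\delta)/\sqrt m$ converges in law to a pair of independent nondegenerate normal variables. Hence $|\hat\beta_1-\beta_1|\ge cp^{1/\gamma-1/2}$ with probability bounded away from zero. Since $1/\gamma-1/2=1/r^*$, this proves the lower bounds in part 2 of Theorem 1.

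**Identical Regressors**

Let $n=1$ and $X=(a/p)^{1/2}(1,\ldots,1)$, so that $d=a/(1+a)$. By (2.1), the fitted value $\mu=X\hat\beta$ solves

$$\mu+a^{-\gamma/2}p^{1-\gamma/2}\psi(\mu)=y.$$

For $\gamma<2$, take $a=p^{1-\gamma/2}$. Then $x=\mu/\sqrt a$ solves $x+\psi(x)=y/\sqrt a$, and the right side has a nondegenerate normal limit. The error $\mu-X\beta=\varepsilon-\sqrt a\,\psi(x)$ has second moment at least $ca$, while $d\le1$.

For $\gamma>2$, take $a=p^{2/\gamma-1}$. Then $\mu+\psi(\mu)=y$ and $X\beta\to0$ in probability. The error has second moment at least $c$, while $d\le a$. With (2.2), these two cases prove the lower bound in Theorem 3.

## 5. DISCUSSION

The first design of Section 4 shows what goes wrong for $\gamma<2$. Many collinear regressors share a signal, so each receives a small estimate and hence a large weight. The bridge then passes part of their joint signal to one other coefficient. Theorem 1 shows that no design produces an effect of larger order. Theorem 2 shows that such effects never change the order of the total squared error.

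For fitted values, Theorem 3 singles out ridge regression. Among all $\gamma>1$, only $\gamma=2$ gives a mode that stays within a constant factor of the posterior mean.

The results have some limitations. Our constants are not uniform as $\gamma\to1+$, and nothing is claimed for the lasso. The tuning parameter is fixed, so selection by generalized cross-validation is not covered. We have not determined whether part 2 of Theorem 2 holds at $r=r^*$, or whether $B(X)$ can be replaced there by the Bayes risk for the $r$th power loss.

## APPENDIX: MATHEMATICAL PROOFS

Let $Z=(\beta,\varepsilon)$. Every log-concave density on the line satisfies a Poincaré inequality (Bobkov 1999). The inequality passes to product measures with the largest of the individual constants, and it implies exponential concentration (Ledoux 2001). Hence every $L$-Lipschitz real function $\varphi$ satisfies

$$\mathrm{var}\,\varphi(Z)\le C\,E\|\nabla\varphi(Z)\|^2, \tag{A.1}$$

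$$E|\varphi(Z)-E\varphi(Z)|^m\le CL^m\qquad\text{for each fixed }m\ge1. \tag{A.2}$$

Let $P_X$ be the projection on the column space of $X$. From $G(\hat\beta)\le G(\beta)$,

$$\|\hat\beta\|_\gamma^\gamma\le\|\beta\|_\gamma^\gamma+\frac\gamma2\|P_X\varepsilon\|^2. \tag{A.3}$$

Thus $\hat\beta$ has all moments, and $E\|\hat\beta\|_\gamma^\gamma\le Cp$.

For real $b\ne b'$ and $x=\max(|b|,|b'|)$, we have, uniformly in $\Lambda$,

$$\frac{\psi_\Lambda(b)-\psi_\Lambda(b')}{b-b'}\asymp w_\Lambda(x),\qquad
\frac{\Psi_\Lambda(b)-\Psi_\Lambda(b')}{b-b'}\asymp w_\Lambda(x)^{1/2}. \tag{A.4}$$

To see this, let $\varphi$ be either function. It is odd, and on $(0,\infty)$ the ratio $t\varphi'(t)/\varphi(t)$ takes values in $\{1,\gamma-1,\gamma/2\}$. We may assume $b=x$. If $b'\ge x/2$, then $\varphi'\asymp\varphi(x)/x$ on $[b',b]$. Otherwise $\varphi(b)-\varphi(b')\asymp\varphi(x)$ and $b-b'\asymp x$.

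Three lemmas are needed.

**Lemma 1.** *Let $q>2$, and let $F=F(Z)$ be a $p$-vector with $E\|F\|_q^q<\infty$. Suppose that for every $\Lambda\ge\Lambda_0$ there is an odd, $C_0\sqrt\Lambda$-Lipschitz map $F^\Lambda$ with $E\|F-F^\Lambda\|^2\le\Phi(\Lambda)$. Then*

$$E\|F\|_q^q\le C\,E\|F\|^2+C\int_{\Lambda_0}^\infty\Lambda^{q/2-2}\Phi(\Lambda)\,d\Lambda,$$

*where $C$ may also depend on $C_0$ and $\Lambda_0$.*

**Proof.** Let $S_\tau(x)=\mathrm{sign}(x)(|x|-\tau)_+$ and $\tau=H\sqrt\Lambda$, with $H\ge1$ to be chosen. The function $S_\tau(F_j^\Lambda)$ is odd and so has mean zero. Its gradient vanishes almost everywhere on $\{|F_j^\Lambda|\le\tau\}$. By (A.1) and Chebyshev's inequality,

$$E\|S_\tau(F^\Lambda)\|^2\le C\Lambda\sum_jP(|F_j^\Lambda|>\tau)
\le\frac C{H^2}\Big\{\tau^2\sum_jP(|F_j|>\tau/2)+4\Phi(\Lambda)\Big\}.$$

Since $S_\tau$ is 1-Lipschitz,

$$E\sum_j(|F_j|-\tau)_+^2\le C\Phi(\Lambda)+\frac{C\tau^2}{H^2}\sum_jP(|F_j|>\tau/2),$$

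with $C$ independent of $H$. Multiply by $\tau^{q-3}$ and integrate over $\tau\ge\tau_0=H\sqrt{\Lambda_0}$. For $x\ge0$,

$$\int_{\tau_0}^\infty\tau^{q-3}(x-\tau)_+^2\,d\tau\ge\frac{2x^q}{q(q-1)(q-2)}-\frac{\tau_0^{q-2}x^2}{q-2}.$$

The term containing the probabilities integrates to at most $CH^{-2}E\|F\|_q^q$. For a sufficiently large constant $H$ it is absorbed by the left side. Changing variables from $\tau$ to $\Lambda$ finishes the proof. □

Write $h=\hat\beta-\beta$ and $h^\Lambda=\hat\beta^\Lambda-\beta$. Let $h_j^\Lambda(t)$ be the value of $h_j^\Lambda$ when $\beta_j$ is replaced by $t$, with $\varepsilon$ and the other coefficients fixed. This random function is independent of $\beta_j$. Put $h_j(t)=h_j^\infty(t)$.

**Lemma 2.** *The following hold for every design.*

1. *For $1\le\Lambda<\infty$, the map $Z\mapsto\Psi_\Lambda(\hat\beta^\Lambda)$ is odd and $C\sqrt\Lambda$-Lipschitz.*
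2. *For $1\le\Lambda<\infty$,*
$$\|\Psi_\infty(\hat\beta)-\Psi_\Lambda(\hat\beta^\Lambda)\|^2\le\frac C\Lambda\sum_j|\hat\beta_j|^{2\gamma-2}\,1\{|\hat\beta_j|^{\gamma-2}>\Lambda\}.$$
3. *For $1\le\Lambda\le\infty$, the function $h_j^\Lambda(t)$ is nonincreasing. The function $t+h_j^\Lambda(t)$ is nondecreasing and 1-Lipschitz, and it has a zero.*

**Proof.**

1. Oddness follows from (3.1). Put $b=\hat\beta^\Lambda$ and $v=\psi_\Lambda(b)$, and let $\Delta$ denote the change between two values of $Z$. Equation (3.1) gives $A\Delta h^\Lambda+\Delta v=X^T\Delta\varepsilon$, so
$$\|X\Delta h^\Lambda\|^2+\langle\Delta v,\Delta h^\Lambda\rangle=\langle\Delta\varepsilon,X\Delta h^\Lambda\rangle. \tag{A.5}$$
Hence $\langle\Delta v,\Delta b\rangle\le\|\Delta v\|\|\Delta\beta\|+\|\Delta\varepsilon\|^2/4$. By (A.4), $\|\Delta v\|^2\le C\Lambda\langle\Delta v,\Delta b\rangle$. It follows that
$$\|\Delta\Psi_\Lambda(b)\|^2\le C\langle\Delta v,\Delta b\rangle\le C\Lambda\|\Delta Z\|^2.$$

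2. Now put $b=\hat\beta$, $b'=\hat\beta^\Lambda$, and $U_j=\{\psi_\Lambda(b_j)-\psi_\Lambda(b_j')\}(b_j-b_j')$. Let $\mathcal J=\{j:|b_j|^{\gamma-2}>\Lambda\}$. Subtract (3.1) from (2.1) and multiply by $b-b'$ to get
$$\sum_jU_j\le\sum_j(\psi_\Lambda-\psi)(b_j)(b_j-b_j')\le\sum_{j\in\mathcal J}|\psi(b_j)|\,|b_j-b_j'|.$$
We claim that each term of the last sum is at most $U_j/2+C\psi(b_j)^2/\Lambda$. Let $x=\max(|b_j|,|b_j'|)$. If $w_\Lambda(x)\ge c\Lambda$, the claim follows from (A.4) and Young's inequality. This covers $\gamma\ge2$.

   For $\gamma<2$, put $\eta=\Lambda^{-1/(2-\gamma)}$, so that $|b_j|<\eta$. The same argument covers $x\le3^{1/(\gamma-1)}\eta$. For larger $x$,
$$|\psi_\Lambda(b_j')-\psi_\Lambda(b_j)|\ge2\eta^{\gamma-1}\ge2|\psi(b_j)|,$$
and the claim holds again.

   Therefore $\|\Psi_\Lambda(b)-\Psi_\Lambda(b')\|^2\le C\sum U_j\le C\Lambda^{-1}\sum_{\mathcal J}\psi(b_j)^2$. Finally, $\Psi_\infty(b_j)-\Psi_\Lambda(b_j)$ vanishes off $\mathcal J$. On $\mathcal J$ its square is at most $|b_j|^\gamma\le\psi(b_j)^2/\Lambda$.

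3. Apply (A.5) when only $\beta_j$ changes, by $\Delta t>0$. For $i\ne j$ we have $\Delta v_i\Delta h_i^\Lambda=\Delta v_i\Delta b_i\ge0$, so $\Delta v_j\Delta h_j^\Lambda\le0$. Since $\psi_\Lambda$ is strictly increasing, $\Delta b_j\Delta h_j^\Lambda\le0$. Together with $\Delta b_j-\Delta h_j^\Lambda=\Delta t$, this gives $\Delta h_j^\Lambda\le0\le\Delta b_j\le\Delta t$.

   For the zero, write the capped objective as a function of the error vector and delete its $j$th penalty term. The result does not involve $\beta_j$. It attains its minimum, because it is coercive if the $j$th column is nonzero, and otherwise it is coercive in the other coordinates and free of the $j$th. If $\tilde h$ is a minimizer, then at $t=-\tilde h_j$ the deleted term is also minimized. Thus $t+h_j^\Lambda(t)=0$. □

**Lemma 3.** *Relations (2.2) hold. Let $T_j=h_j\{\psi(\hat\beta_j)-\psi(\beta_j)\}\ge0$ and $K=k+\{kR_2(X)\}^{1/2}$. Then, for each fixed $m\ge0$,*

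$$\sum ET_j\le Ck,\qquad\sum E\min\{h_j(0)^2,1\}\le Ck, \tag{A.6}$$

$$\sum E|\beta_j|^m|h_j-h_j(0)|\le CK,\qquad\sum E|\beta_j|^m\min(h_j^2,1)\le CK. \tag{A.7}$$

**Proof.** Let $s=X^T\varepsilon-\psi(\beta)=-\nabla G(\beta)$. Put $J=E\psi(\beta_1)^2$ and $M=(A+JI)^{-1}$, so that $Ess^T=M^{-1}$ and $\mathrm{tr}\,M\asymp k$. The posterior density is proportional to $e^{-G}$, so $E(s\mid y)=0$. Also $Es\beta^T=-I$.

The error $e$ of any square integrable estimator therefore satisfies $Ese^T=I$. Thus $e-Ms$ is uncorrelated with $s$, and $Eee^T-M$ is positive semidefinite. With $\nu=E\beta_1^2$, the ridge estimator $(A+\nu^{-1}I)^{-1}X^Ty$ has error covariance $(A+\nu^{-1}I)^{-1}$. These two facts give (2.2).

Put $u=h-Ms$. Equation (2.1) says $Ah+\psi(\hat\beta)-\psi(\beta)=s$. Multiply by $h$ and take expectations. Since $E\langle h,s\rangle=p$ and $Eh^TAh=Eu^TAu+\mathrm{tr}\,AM$,

$$Eu^TAu+\sum ET_j=p-\mathrm{tr}\,AM=J\,\mathrm{tr}\,M. \tag{A.8}$$

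This proves the first bound in (A.6). By monotonicity, $|h_j(t)|\ge|h_j(0)|$ throughout one of the intervals $[1,2]$ and $[-2,-1]$. When $1\le|\beta_j|\le2$, (A.4) gives $T_j\ge c\min(h_j^2,1)$. Integrating over $\beta_j$ proves the second bound.

For (A.7), let $\xi_j=-\mathrm{sign}(\beta_j)|\beta_j|^m$. Since $E\xi_jh_j(0)=0$ and $h_j(t)$ is nonincreasing,

$$\sum E|\beta_j|^m|h_j-h_j(0)|=E\langle\xi,h\rangle=E\langle\xi,Ms\rangle+E\langle\xi,u\rangle.$$

The first term on the right equals $E|\beta_1|^{m+\gamma-1}\,\mathrm{tr}\,M$. The second is at most $(E\xi^TM\xi)^{1/2}(Eu^TM^{-1}u)^{1/2}$. Here $E\xi^TM\xi\le Ck$. By (A.8) and $E\|u\|^2\le R_2$, we have $Eu^TM^{-1}u\le C(k+R_2)$. This proves the first bound in (A.7).

The second follows from (A.6), the independence of $h_j(0)$ and $\beta_j$, and

$$\min(h_j^2,1)\le\min\{h_j(0)^2,1\}+2|h_j-h_j(0)|.\qquad\square$$

**Proof of Theorem 1.** Only the upper bounds remain. Since $E\|\beta\|_r^r\le Cp$, it suffices to bound $E\|\hat\beta\|_r^r$.

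1. Let $r$ be finite with $2\gamma<r\le r^*$. This range is nonempty because $\gamma>1$. Apply Lemma 1 with
$$q=2r/\gamma>4,\qquad F=\Psi_\infty(\hat\beta),\qquad F^\Lambda=\Psi_\Lambda(\hat\beta^\Lambda),\qquad\Lambda_0=1.$$
Then $\|F\|_q^q=\|\hat\beta\|_r^r$, and $E\|F\|^2\le Cp$ by (A.3). Lemma 2 supplies the Lipschitz bound and the function $\Phi$. For $b\ne0$,
$$|b|^{2\gamma-2}\int_0^{|b|^{\gamma-2}}\Lambda^{q/2-3}\,d\Lambda=C|b|^{\,2+r-2r/\gamma}.$$
This proves (3.2). The exponent $2+r-2r/\gamma$ lies in $[0,r)$, so Young's inequality gives $E\|\hat\beta\|_r^r\le Cp$. Smaller exponents $r_0$ follow from $|b|^{r_0}\le1+|b|^r$.

2. Let $\gamma<2$. The bound for the maximum follows from part 1, since $E\max|h_j|\le R_{r^*}^{1/r^*}$.

   For $r>r^*$, keep $F$ and $F^\Lambda$ as above, and take $q=2r^*/\gamma$ and $\Lambda=p^{1-\gamma/2}=p^{2/q}$. The coordinates counted in part 2 of Lemma 2 have $|\hat\beta_j|<p^{-1/2}$, so $\|F-F^\Lambda\|^2\le C\Lambda$ for every $Z$. Thus $\|F^\Lambda\|_q$ has mean at most $C\sqrt\Lambda$, by part 1 of the theorem. It is also $C\sqrt\Lambda$-Lipschitz. By (A.2),
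$$E\|\hat\beta\|_r^r\le E\|\hat\beta\|_{r^*}^r=E\|F\|_q^{2r/\gamma}\le C\Lambda^{r/\gamma}=Cp^{r/r^*}.\qquad\square$$

**Proof of Theorem 2.** The inequality $B\le R_2$ is the optimality of the posterior mean. For the rest it suffices to prove $R_r\le CK$ for the stated values of $r$. Indeed, the case $r=2$ reads $R_2\le C\{k+(kR_2)^{1/2}\}$. This gives $R_2\le Ck$ and $K\le Ck$, and (2.2) then applies.

If $\gamma\ge2$, then (A.4) gives $h_j^2\le\min(h_j^2,1)+CT_j$, and Lemma 3 gives $R_2\le CK$.

Let $\gamma<2$ and $2\le r<r^*$. This range contains $r=2$. Define

$$F=\Psi_1(\hat\beta)-\Psi_1(\beta),\qquad F^\Lambda=\Psi_1(\hat\beta^\Lambda)-\Psi_1(\beta),\qquad\Phi(\Lambda)=E\|F-F^\Lambda\|^2.$$

Since $w_1\le w_\Lambda$, (A.4) and Lemma 2 show that $F^\Lambda$ is odd and $C\sqrt\Lambda$-Lipschitz. Also $F_j^2\le CT_j$, so $E\|F\|^2\le Ck$ and $\Phi(\Lambda)$ is finite. Put $\eta=\Lambda^{-1/(2-\gamma)}\le1$. We show that $\Phi(\Lambda)\le CK\eta^\gamma$ for large $\Lambda$.

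(a) *Reduction to small coefficients.* Up to a constant, the capped objective is $G(b)+\sum g(b_j)$, where

$$g(b)=\int_0^\eta(\psi-\psi_\Lambda)(x)\,1\{|b|\le x\}\,dx,\qquad0\le(\psi-\psi_\Lambda)(x)\le x^{\gamma-1}.$$

Hence $G(\hat\beta^\Lambda)-G(\hat\beta)\le\sum\{g(\hat\beta_j)-g(\hat\beta_j^\Lambda)\}$. On $[-x,x]$ we have $\psi'\ge(\gamma-1)x^{\gamma-2}$ almost everywhere. Since $\nabla G(\hat\beta)=0$, Taylor's formula and (A.4) give $G(\hat\beta^\Lambda)-G(\hat\beta)\ge c\|F-F^\Lambda\|^2$. Therefore

$$\Phi(\Lambda)\le C\int_0^\eta(\psi-\psi_\Lambda)(x)\sum_j\{P(|\hat\beta_j|\le x)-P(|\hat\beta_j^\Lambda|\le x)\}\,dx. \tag{A.9}$$

Fix $0<x\le1$, and let $P_j$ denote probability over $\beta_j$ alone. We compare both probabilities in (A.9) with $P(|\beta_j|\le x)$.

(b) *The bridge estimator.* Let $\omega_j=h_j(-3)-h_j(3)\ge0$. Monotonicity gives $E\omega_j\le CE|h_j-h_j(0)|$.

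Suppose $|h_j(0)|\le1$ and $\omega_j<1$. Then $t+h_j(t)$ exceeds 1 at $t=3$ and is below $-1$ at $t=-3$. So $|t+h_j(t)|\le x$ implies $|t|<3$, and hence $|t+h_j(0)|\le x+\omega_j$. The prior density is symmetric, unimodal, and bounded, so

$$P_j(|\hat\beta_j|\le x)\le P(|\beta_j|\le x)+C\omega_j+\min\{h_j(0)^2,1\}.$$

With $C\ge1$ this is trivially true in the remaining cases. By Lemma 3,

$$\sum_j\{P(|\hat\beta_j|\le x)-P(|\beta_j|\le x)\}\le CK. \tag{A.10}$$

(c) *The capped estimator.* Let $t_0$ be a zero of the 1-Lipschitz function $t+h_j^\Lambda(t)$. The function $t\mapsto P(|\beta_j-t|\le x)$ is even and bounded, and its second derivative is bounded uniformly in $x$. Thus

$$P_j(|\hat\beta_j^\Lambda|\le x)\ge P_j(|\beta_j-t_0|\le x)\ge P(|\beta_j|\le x)-C\min(t_0^2,1).$$

Suppose $t_0\ge0$ and take $t\in[1,2]$. If $t\ge t_0$, then $h_j^\Lambda(t)\le-t_0$. If $t\le t_0$, then $h_j^\Lambda(t)\le-t\le-1$. Hence $|F_j^\Lambda|\ge c\min(t_0,1)$ whenever $\beta_j\in[1,2]$. The case $t_0<0$ is symmetric. It follows that

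$$\sum_j\{P(|\beta_j|\le x)-P(|\hat\beta_j^\Lambda|\le x)\}\le CE\|F^\Lambda\|^2\le C\{k+\Phi(\Lambda)\}. \tag{A.11}$$

(d) *Conclusion.* By (A.9)–(A.11), $\Phi(\Lambda)\le C\eta^\gamma\{K+\Phi(\Lambda)\}$. So there is a $\Lambda_0$, depending only on $\gamma$, such that

$$\Phi(\Lambda)\le CK\Lambda^{-\gamma/(2-\gamma)}\qquad\text{for }\Lambda\ge\Lambda_0.$$

Apply Lemma 1 with $q=2r/\gamma>2$. The integral converges because $r<r^*$, and we obtain $E\|F\|_q^q\le CK$.

If $|h_j|\ge1+|\beta_j|$, then (A.4) gives $|h_j|^r\le C|F_j|^q$. Otherwise $|h_j|^r\le(1+|\beta_j|)^r\min(h_j^2,1)$. Summing and using (A.7) gives $R_r\le CK$. □

**Proof of Theorem 3.** Only the upper bound remains. Let $\Pi$ project on the eigenvectors of $A$ with eigenvalues greater than 1, and let $P$ project on the range of $X\Pi$. Then $X\Pi=PX$, and both $\mathrm{rank}\,\Pi$ and $\mathrm{tr}\,A(I-\Pi)$ are at most $2d$. Put

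$$\theta=\Pi\beta,\qquad\zeta=(I-\Pi)X^T\varepsilon,\qquad e=\hat\beta-\theta,\qquad\gamma'=\gamma/(\gamma-1).$$

The inequality $G(\hat\beta)\le G(\theta)$ can be written as

$$\frac12\|Xe\|^2+\frac1\gamma\|\hat\beta\|_\gamma^\gamma\le\langle X(I-\Pi)\beta+P\varepsilon,Xe\rangle+\langle\zeta,\hat\beta\rangle+\frac1\gamma\|\theta\|_\gamma^\gamma.$$

Apply Young's inequality to both inner products. Since $Xh=Xe-X(I-\Pi)\beta$,

$$E\|Xh\|^2\le C\big(d+E\|\zeta\|_{\gamma'}^{\gamma'}+E\|\theta\|_\gamma^\gamma\big). \tag{A.12}$$

The coordinates of $\theta$ and $\zeta$ are linear forms in $Z$. Their variances are bounded by $C$ and sum to at most $Cd$. For either vector, (A.2) and Hölder's inequality bound $E\|\cdot\|_a^a$ by $Cd$ if $a\ge2$, and by $Cd(p/d)^{1-a/2}$ if $a\le2$.

Let $\gamma\le2$. Then $\gamma'\ge2$, and $\theta=0$ unless $d\ge1/2$. Hence (A.12) is at most $Cdp^{1-\gamma/2}$.

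Let $\gamma>2$. Then (A.12) is at most $Cd(p/d)^{1-\gamma'/2}$. This is at most $Cdp^{1-2/\gamma}$ when $d\ge\frac12p^{2/\gamma-1}$.

For smaller $d$, all eigenvalues of $A$ are below 1, so $\mathrm{tr}\,A\le2d$ and $E\|X^Ty\|^2\le Cd$. Equation (2.1) gives $\|\hat\beta\|_\gamma^\gamma\le\|X^Ty\|\|\hat\beta\|$, and Hölder's inequality gives $\|\hat\beta\|\le p^{1/2-1/\gamma}\|\hat\beta\|_\gamma$. Therefore

$$E\|\hat\beta\|_\gamma^{2\gamma-2}\le p^{1-2/\gamma}E\|X^Ty\|^2\le C.$$

Since $2\gamma-2>2$, it follows that $E\|\hat\beta\|^2\le Cp^{1-2/\gamma}$. Finally,

$$E\|Xh\|^2\le2\,(\mathrm{tr}\,A)\,E\|\hat\beta\|^2+2E\|X\beta\|^2\le Cdp^{1-2/\gamma}.$$

Relation (2.2) completes the proof. □
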